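\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rbest}{r_{\mathrm{best}}}
\DeclareMathOperator{\ranks}{ranks}
\DeclareMathOperator{\trunc}{trunc}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\PINVIT}{PINVIT}

\title[A Short Convergence Proof for a Low-Rank Eigenvalue Solver]{A Short Convergence Proof for a Low-Rank Eigenvalue Solver on Matrix Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

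\begin{document}

\begin{abstract}
We consider the eigensolver of Bachmayr, Kr\"amer and Pfeffer, which alternates between inexact preconditioned inverse iteration and rank truncation of matrix product states of order $K$. We give a short proof of their main theorem: each outer step halves the error bound, takes $\mathcal O(\log K)$ inner iterations and returns a tensor of near-optimal ranks. Like the original proof, ours needs bounds on the preconditioner and on the relative spectral gap that are uniform in $K$, inner truncations that keep a fixed fraction of the descent, and outer iterates whose Rayleigh quotients are close enough to the lowest eigenvalue. The last condition is automatic once the error bound is small. The tools are Temple's inequality, the Cauchy--Schwarz inequality and the standard error bounds for SVD truncation.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the computation of ground states of fermionic systems in the matrix product state (MPS) format. An iterative solver in this format has to truncate its iterates. Truncating too much can destroy convergence, and truncating too little lets the ranks grow. Bachmayr, Kr\"amer and Pfeffer \cite{BKP} constructed a solver that balances the two effects. Their main result, \cite[Theorem 3.1]{BKP}, bounds its errors, its iteration counts and its ranks. We prove this result by an elementary argument that uses no lemma of \cite{BKP} and no earlier convergence theorem for eigensolvers.

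\subsection{The preconditioned eigenvalue problem}

A state of $N$ fermions in $K\ge2$ orbitals is an element of
\[
 \cF=\bigl\{x\in\R^{\{0,1\}^K}\colon x_\nu=0\text{ unless }\nu_1+\dots+\nu_K=N\bigr\},\qquad 0<N<K.
\]
We write $\ip\cdot\cdot$ and $\norm\cdot$ for the Euclidean inner product and norm. Given a Hamiltonian $H$ on $\cF$, a shift $\gamma$ and a preconditioner $S$, one sets $A=S(H+\gamma I)S$ and $E=S^2$ and seeks the lowest eigenpair of
\[
 Ax=\lambda Ex,\qquad x\in\cF .
\]
We assume that $A$ and $E$ are symmetric and positive definite on $\cF$, and that the eigenvalues satisfy $0<\lambda_1<\lambda_2\le\lambda_3\le\cdots$. Let $\ip xy_A=\ip{Ax}y$, with norm $\norm\cdot_A$, and let $u$ be an eigenvector for $\lambda_1$ with $\norm u_A=1$. The problem enters the estimates only through constants $c\in(0,1)$ and $\delta>1$ such that
\begin{equation}\label{eq:ass}
 (1-c)\norm x^2\le\norm x_A^2\le(1+c)\norm x^2\quad\text{for all $x\in\cF$},
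 \qquad \delta\ge\frac{\lambda_2}{\lambda_2-\lambda_1}.
\end{equation}
The first condition is the assumption $\norm{I-\omega A}\le\varepsilon_{\mathrm{iter}}$ of \cite{BKP}, with $c=\varepsilon_{\mathrm{iter}}$ and $\sqrt\omega$ absorbed into $S$.

\subsection{Novelty and relation to previous work}

The proof in \cite{BKP} starts from the sharp contraction estimate of Knyazev and Neymeyr \cite{KN03,KN09}, in the perturbed form due to Rohwedder, Schneider and Zeiser \cite{RSZ}. This estimate has a substantial proof of its own; the shortest one we know \cite{AKNOZ} solves a constrained optimization problem. It controls the quotient $(\lambda-\lambda_1)/(\lambda_2-\lambda)$, so further lemmas are needed to carry it through the truncations and to convert it into an eigenvector error. The truncation tolerance and the stopping test are justified separately, in an appendix, by reductions to two-dimensional subspaces.

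We work instead with the relative eigenvalue error $e_n$ of the $n$-th inner iterate and with the residual bound $\rho_n$ that the algorithm itself computes. Provided that $e_0\le1/(2\delta)$, they satisfy
\begin{equation}\label{eq:key}
 \frac{e_n}{2\delta}\;\le\;\rho_n^2\;\le\;\Gamma\,(e_n-e_{n+1})
\end{equation}
with an explicit constant $\Gamma$. The left inequality comes from Temple's inequality \cite{Temple}, which also shows that the stopping test is reliable. The right one comes from applying the Cauchy--Schwarz inequality on the search plane. An inexact residual is just another search direction there, so no perturbation analysis is needed. Together, the two inequalities make $e_n$ and $\rho_n$ decay geometrically. This bounds the number of steps until the stopping test is actually passed, whereas \cite[Theorem 5.10]{BKP} counts steps with the test switched off. We do not recover the sharp contraction factor, which the main theorem does not need.

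Combining a descent estimate with a lower bound for the residual is a classical idea. It is due to Polyak \cite{Polyak} in optimization and to D'yakonov and Orekhov \cite{DO} for preconditioned eigensolvers. The closest earlier argument is Yserentant's version \cite{Ys} of the latter, whose Lemma 3.3 also uses the descent estimate to bound the correction from above. It treats a fixed step size, without rank truncation or stopping test. Temple's inequality is used for a posteriori error control in \cite{RSZ}. Our rank estimate is the recompression argument of Bachmayr and Dahmen \cite{BD}, see also \cite{B23}, and an eigensolver with intermediate coarsening was analyzed earlier in \cite{DRSZ}. The method itself and the bounds in Lemmas \ref{lem:trunc} and \ref{lem:stop}(i) are due to \cite{BKP}. Our contribution is the short route through \eqref{eq:key}, together with direct proofs of those two bounds.

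\subsection{Outline}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} describes the method, states the theorem and compares its hypotheses with those of \cite{BKP}. The proof occupies Section \ref{sec:conv}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ranks and SVD truncation}

For $k=1,\dots,K-1$, the $k$-th matricization of $x\in\cF$ has row index $(\nu_1,\dots,\nu_k)$ and column index $(\nu_{k+1},\dots,\nu_K)$. Let $\sigma_{k,1}\ge\sigma_{k,2}\ge\cdots$ be its singular values. The ranks of these $K-1$ matrices form the vector $\ranks(x)$ of MPS ranks. The benchmark for the ranks of approximations of $u$ is
\[
 \rbest(u,\varepsilon)=\min\bigl\{\norm{\ranks(w)}_\infty\colon w\in\cF,\ \norm{u-w}_A\le\varepsilon\bigr\}.
\]

We use the following standard fact \cite{Os,Gr}; for the preservation of $\cF$, see \cite[Section 4]{BGP}. For each $s\in\mathbb N_0^{K-1}$, SVD truncation of $x$ gives a tensor $x_s\in\cF$ with $\ranks(x_s)\le s$ entrywise and
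\[
 \norm{x-x_s}^2\le D_s(x):=\sum_{k=1}^{K-1}\sum_{j>s_k}\sigma_{k,j}^2 .
\]
As in \cite{BD}, we set $\trunc_\varepsilon(x)=x_s$, where $s$ minimizes $\norm s_\infty$ subject to $D_s(x)\le\varepsilon^2$. In particular, $\norm{x-\trunc_\varepsilon(x)}\le\varepsilon$.

\subsection{Rayleigh quotients, residuals and angles}

For $x\ne0$, let
\[
 \lambda(x)=\frac{\ip{Ax}x}{\ip{Ex}x},\quad
 e(x)=1-\frac{\lambda_1}{\lambda(x)},\quad
 r(x)=Ax-\lambda(x)Ex,\quad
 \rho(x)=\frac{\norm{r(x)}_{A^{-1}}}{\norm x_A}.
\]
Note that $\ip{r(x)}x=0$. The inner iteration will stay in the set
\[
 \cU=\bigl\{x\in\cF\setminus\{0\}\colon e(x)\le1/(2\delta)\bigr\},
\]
on which $1-e(x)\ge\frac12$.

As in \cite{BKP}, the sign of $u$ in $\norm{u-x}_A$ is always the one that gives the smaller value. Let $\varphi(x)\in[0,\pi/2]$ be the angle in $\ip\cdot\cdot_A$ between the lines through $u$ and $x$. Then
\begin{equation}\label{eq:angle}
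 \sin\varphi(x)\le\norm{u-x}_A,\qquad
 \Bigl\lVert u-\frac x{\norm x_A}\Bigr\rVert_A=2\sin\frac{\varphi(x)}2\le\sqrt2\,\sin\varphi(x).
\end{equation}

\section{Overview of the Method and Main Result}\label{sec:main}

\subsection{The iterative method}

Fix $t\in(0,1)$ and $\alpha>0$. The stopping test of \cite{BKP} is expressed in terms of
\begin{equation}\label{eq:z}
 z(\varrho)=\frac{2\delta\varrho^2}{1+2\delta\varrho^2+\sqrt{1-4\delta(\delta-1)\varrho^2}},
 \qquad
 \beta(\varrho)=2\sin\Bigl(\tfrac12\arcsin\sqrt{\delta z(\varrho)}\Bigr),
\end{equation}
where $\beta(\varrho)=\infty$ if the expression is undefined. For $y\ne0$ and $\tau>0$, the inner iteration $\PINVIT_\tau(y)$ starts from $x^0=y/\norm y_A$ and performs the following for $n=0,1,\dots$

\begin{enumerate}
\item[(P1)] Compute an approximate residual $d^n\in\cF$ and an error bound $\xi_n$ with
\[
 \norm{d^n-r(x^n)}\le\xi_n\le\tfrac12\norm{d^n},
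 \qquad\text{and set}\qquad
 \rho_n=\frac{\norm{d^n}+\xi_n}{\sqrt{1-c}}.
\]
\item[(P2)] If $\beta(\rho_n)\le\tau$, return $x^n$.
\item[(P3)] Let $x_*$, with $\norm{x_*}_A=1$, minimize $\lambda$ on $\Span\{x^n,d^n\}$, and let $\lambda_*=\lambda(x_*)$. Truncate $x_*$ and normalize in $\norm\cdot_A$ to obtain $x^{n+1}$, with a tolerance for which
\begin{equation}\label{eq:keep}
 \lambda(x^{n+1})\le\lambda_*+t\bigl(\lambda(x^n)-\lambda_*\bigr).
\end{equation}
\end{enumerate}

In \cite[Algorithm 2]{BKP}, the residual tolerance is reduced until $\norm{d^n}\ge(1+\zeta^{-1})\xi_n$ for a fixed $\zeta<1$, which implies the condition in (P1). If $r(x^n)=0$, we take $d^n=0$ and $\xi_n=0$. An explicit tolerance for (P3) is given after Lemma \ref{lem:trunc}.

The outer iteration starts from $y^0$ and an initial error bound $\eta_0$. Its parameters are those of \cite[Algorithm 3]{BKP},
\[
 \kappa=\sqrt{\frac{1+c}{1-c}}\,\sqrt{K-1},\qquad
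 \eta_m=2^{-m}\eta_0,\qquad
 \tau_m=\frac{\eta_{m+1}}{1+(1+\alpha)\kappa}.
\]
For $m=0,1,\dots$, it computes
\begin{enumerate}
\item[(I1)] $\hat y^m=\PINVIT_{\tau_m}(y^m)$,
\item[(I2)] $y^{m+1}=\trunc_{\varepsilon_m}(\hat y^m)$, where $\varepsilon_m=(1+\alpha)\kappa\tau_m/\sqrt{1+c}$.
\end{enumerate}
Thus the truncation error in (I2) is at most $(1+\alpha)\kappa\tau_m$ in the $A$-norm. This is the tolerance $\theta\eta_m$ of \cite{BKP}. We omit the outer termination criterion, which only selects the last $m$.

\subsection{Main result on convergence and ranks}

Throughout, let
\[
 \Gamma=\frac{72\,(1+c)}{(1-c)(1-t)} .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, let $\norm{u-y^0}_A\le\eta_0\le2$, and assume that
\begin{equation}\label{eq:start}
 y^m\in\cU\quad\text{for the finitely many $m$ with }\eta_m^2>1/(2\delta).
\end{equation}
Then for all $m\ge0$ we have
\[
 \norm{u-y^m}_A\le\eta_m,
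\]
and {\rm(I1)} terminates after at most $1+2\delta\Gamma\log\bigl(16\delta^2\Gamma(1+(1+\alpha)\kappa)^2\bigr)$ steps. For all $m\ge1$,
\[
 \norm{\ranks(y^m)}_\infty\le\rbest\Bigl(u,\frac{c_1\eta_m}{1+c_2\sqrt{K-1}}\Bigr),
 \qquad c_1=\alpha,\quad c_2=(1+\alpha)\sqrt{\frac{1+c}{1-c}} .
\]
In particular, if $c$, $\delta$, $t$ and $\alpha$ do not depend on $K$, then the number of inner steps is at most $C\log K$, and $C$, $c_1$, $c_2$ depend on neither $K$ nor $m$.
\end{theorem}

\begin{remark}\label{rem:compare}
This is \cite[Theorem 3.1]{BKP}, with the constants of \cite[Theorem 5.11]{BKP} in the rank bound. We have written out three points that the statement there leaves implicit.
\begin{enumerate}
\item[(i)] The proof in \cite{BKP} applies its Theorem 5.10 to every $y^m$. That theorem assumes $e(y^m)\le1/(2\delta^2)$, which implies \eqref{eq:start}, and its step count also depends on $\delta$. Some starting condition is necessary, since every eigenvector passes the test in (P2). Condition \eqref{eq:start} is void if $\eta_0^2\le1/(2\delta)$; see also Remark \ref{rem:start}.
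\item[(ii)] Condition \eqref{eq:keep} is the requirement of \cite[Algorithm 1 and Theorem 5.1(ii)]{BKP}. Algorithm 2 there computes the tolerance from $\rho_n$ instead of a bound for $\rho(x_*)$, a shortcut that \cite[Section 5.3.2]{BKP} justifies by checking \eqref{eq:keep} a posteriori. Both proofs need \eqref{eq:keep} to hold.
\item[(iii)] We measure the outer tolerance $\theta\eta_m$ in the $A$-norm and, as in \cite[Algorithm 3]{BKP}, do not normalize $y^m$. The other readings are covered by Remark \ref{rem:variants}.
\end{enumerate}
\end{remark}

\section{Convergence of the Inexact Iteration}\label{sec:conv}

\subsection{Eigenvalue error, angle and residual}

The first lemma is classical, and it is the only place where the spectral gap is used. Its last estimate is Temple's inequality.

\begin{lemma}\label{lem:temple}
For $x\ne0$ and $e=e(x)$,
\[
 e\le\sin^2\varphi(x)\le\delta e,\qquad (1-e)^2\rho(x)^2\ge e\,(\delta^{-1}-e).
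\]
\end{lemma}

\begin{proof}
Let $\norm x_A=1$. The operator $M=I-\lambda_1A^{-1}E$ is self-adjoint in $\ip\cdot\cdot_A$. Its kernel is spanned by $u$, and its other eigenvalues $1-\lambda_1/\lambda_i$ lie in $[\delta^{-1},1]$. Since $\ip{Mx}x_A=e$, expanding $x$ in eigenvectors gives the bounds on the angle, as well as $\norm{Mx}_A^2\ge e/\delta$. Moreover, $(1-e)A^{-1}r(x)=Mx-ex$. Hence
\[
 (1-e)^2\rho(x)^2=\norm{Mx-ex}_A^2=\norm{Mx}_A^2-e^2\ge e/\delta-e^2.\qedhere
\]
\end{proof}

\subsection{Line search and truncation}

The descent estimate holds for an arbitrary search direction.

\begin{lemma}\label{lem:descent}
Let $\norm x_A=1$ and $d\in\cF$, and let $\lambda_*$ be the minimum of $\lambda$ on $\Span\{x,d\}$. Then
\[
 \bigl(1-e(x)\bigr)^2\,\ip{r(x)}d^2\le\Bigl(1-\frac{\lambda_*}{\lambda(x)}\Bigr)\norm d_A^2 .
\]
\end{lemma}

\begin{proof}
Replacing $d$ by $d-\ip dx_Ax$ changes neither the span nor $\ip{r(x)}d$, and does not increase $\norm d_A$. We may thus assume $\ip xd_A=0$. The form $b(v,w)=\ip{(A-\lambda_*E)v}w$ is positive semidefinite on the span, and
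\[
 b(x,x)=1-\frac{\lambda_*}{\lambda(x)},\qquad
 b(d,d)\le\norm d_A^2,\qquad
 b(x,d)=-\lambda_*\ip{Ex}d=\frac{\lambda_*}{\lambda(x)}\ip{r(x)}d .
\]
Now use $b(x,d)^2\le b(x,x)\,b(d,d)$ and $\lambda_*/\lambda(x)\ge\lambda_1/\lambda(x)=1-e(x)$.
\end{proof}

The next lemma serves only to provide a tolerance in (P3). It is the case of \cite[Theorem A.2]{BKP} that is used there.

\begin{lemma}\label{lem:trunc}
Let $\norm v_A=1$, $\rho(v)\le\varrho$ and $\norm{y-v}_A\le\Delta<1$. Then
\[
 \sqrt{\lambda(v)/\lambda(y)}\ge\sqrt{1-\Delta^2}-\varrho\Delta .
\]
\end{lemma}

\begin{proof}
The $A$-angle $\psi$ between $y$ and $v$ is acute, and $\sin\psi\le\Delta$. Rescale $y$ so that $y=(\cos\psi)v+w$ with $\ip vw_A=0$ and $\norm w_A=\sin\psi$. Then $\ip{Ev}v=1/\lambda(v)$ and $\ip{Ey}y=1/\lambda(y)$. The Cauchy--Schwarz inequality for $E$ gives
\[
 \sqrt{\lambda(v)/\lambda(y)}\ge\lambda(v)\ip{Ev}y=\ip{Av-r(v)}y=\cos\psi-\ip{r(v)}w\ge\sqrt{1-\Delta^2}-\varrho\Delta.\qedhere
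\]
\end{proof}

Consequently, \eqref{eq:keep} holds if $x_*$ is truncated with tolerance $\Delta/\sqrt{1+c}$, where $\varrho\ge\rho(x_*)$ and $\Delta\in[0,1)$ solves
\[
 \sqrt{1-\Delta^2}-\varrho\Delta=\sqrt{\frac{\lambda_*}{\lambda_*+t(\lambda(x^n)-\lambda_*)}} .
\]
This is the rule of \cite[Lemma 5.4]{BKP}.

\subsection{The stopping test}

\begin{lemma}\label{lem:stop}
Let $\varrho\ge0$.
\begin{enumerate}
\item[(i)] If $x\in\cU$, $\norm x_A=1$ and $\rho(x)\le\varrho$, then $\norm{u-x}_A\le\beta(\varrho)$.
\item[(ii)] If $2\delta\varrho\le1$, then $\beta(\varrho)\le2\delta\varrho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\beta(\varrho)<\infty$. Then $z(\varrho)$ is the smaller root of the convex quadratic
\[
 p(\zeta)=\varrho^2(1-\zeta)^2-\zeta(\delta^{-1}-\zeta),
\]
which is strictly decreasing up to its vertex $\frac{1+2\delta\varrho^2}{2\delta(1+\varrho^2)}\ge\frac1{2\delta}\ge e(x)$. Lemma \ref{lem:temple} gives $p(e(x))\ge0$, so $e(x)\le z(\varrho)$. Hence $\sin^2\varphi(x)\le\delta z(\varrho)$, and \eqref{eq:angle} yields the claim.

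(ii) The radicand in $z(\varrho)$ is nonnegative and $\delta z(\varrho)\le2\delta^2\varrho^2\le\frac12$, so $\beta(\varrho)$ is finite. As in \eqref{eq:angle}, $\beta(\varrho)\le\sqrt{2\delta z(\varrho)}\le2\delta\varrho$.
\end{proof}

\subsection{The number of inner steps}

\begin{prop}\label{prop:inner}
Let $\tau\in(0,1]$, $R\ge1$, and let $y\in\cU$ satisfy $e(y)\le R^2\tau^2$. Then $\PINVIT_\tau(y)$ terminates after at most $1+2\delta\Gamma\log(4\delta^2\Gamma R^2)$ steps, and its output $x$ satisfies $\norm{u-x}_A\le\tau$.
\end{prop}

\begin{proof}
Write $e_n=e(x^n)$. By (P1) and \eqref{eq:ass}, we have $\rho(x^n)\le\norm{r(x^n)}/\sqrt{1-c}\le\rho_n$. By \eqref{eq:keep}, the Rayleigh quotients do not increase, so all iterates lie in $\cU$. The error bound for the output thus follows from Lemma \ref{lem:stop}(i).

Now suppose that the test fails for $x^n$, so that (P3) is carried out. By Lemma \ref{lem:stop}(ii), we then have $2\delta\rho_n>\tau$, and in particular $d^n\ne0$. We claim that \eqref{eq:key} holds. Its left inequality follows from Lemma \ref{lem:temple}, since
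\[
 \rho_n^2\ge\rho(x^n)^2\ge e_n(\delta^{-1}-e_n)\ge\frac{e_n}{2\delta}.
\]
For the right inequality, (P1) and \eqref{eq:ass} give
\[
 \ip{r(x^n)}{d^n}\ge\norm{d^n}\bigl(\norm{d^n}-\xi_n\bigr)
 \ge\tfrac13\norm{d^n}\bigl(\norm{d^n}+\xi_n\bigr)
 \ge\tfrac13\sqrt{\frac{1-c}{1+c}}\;\norm{d^n}_A\,\rho_n .
\]
Using $1-e\ge\frac12$ on $\cU$, then \eqref{eq:keep}, and then Lemma \ref{lem:descent}, we obtain
\begin{align*}
 e_n-e_{n+1}&=(1-e_{n+1})\Bigl(1-\frac{\lambda(x^{n+1})}{\lambda(x^n)}\Bigr)
 \ge\frac{1-t}2\Bigl(1-\frac{\lambda_*}{\lambda(x^n)}\Bigr)\\
 &\ge\frac{1-t}2\cdot\frac14\cdot\frac{1-c}{9(1+c)}\,\rho_n^2=\frac{\rho_n^2}\Gamma .
\end{align*}
This proves \eqref{eq:key}.

Applied to the preceding steps, \eqref{eq:key} gives $e_n\le(1-\frac1{2\delta\Gamma})^ne_0$. Applied to step $n$, it gives $\rho_n^2\le\Gamma e_n$. Therefore
\[
 \tau^2<4\delta^2\rho_n^2\le4\delta^2\Gamma R^2\tau^2\exp\Bigl(-\frac n{2\delta\Gamma}\Bigr),
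\]
and the test can fail only for $n<2\delta\Gamma\log(4\delta^2\Gamma R^2)$.
\end{proof}

\subsection{Outer iteration and rank bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We argue by induction, and assume that $\norm{u-y^m}_A\le\eta_m$. If $\eta_m^2\le1/(2\delta)$, then $y^m\neq0$; otherwise this is part of \eqref{eq:start}. By Lemma \ref{lem:temple} and \eqref{eq:angle},
\[
 e(y^m)\le\sin^2\varphi(y^m)\le\eta_m^2 .
\]
Together with \eqref{eq:start}, this shows that $y^m\in\cU$. Since $\tau_m\le1$, Proposition \ref{prop:inner} applies with $R=\eta_m/\tau_m=2(1+(1+\alpha)\kappa)$. It gives the stated number of steps and $\norm{u-\hat y^m}_A\le\tau_m$. Hence
\[
 \norm{u-y^{m+1}}_A\le\tau_m+\sqrt{1+c}\;\varepsilon_m=\bigl(1+(1+\alpha)\kappa\bigr)\tau_m=\eta_{m+1},
\]
which completes the induction.

For the ranks, let $\ell=\rbest(u,\alpha\tau_m)$, and choose $w\in\cF$ with $\norm{\ranks(w)}_\infty=\ell$ and $\norm{u-w}_A\le\alpha\tau_m$. Then
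\[
 \norm{\hat y^m-w}\le\frac{(1+\alpha)\tau_m}{\sqrt{1-c}}=\frac{\varepsilon_m}{\sqrt{K-1}} .
\]
Each matricization of $w$ has rank at most $\ell$. By the Eckart--Young theorem, the singular values of $\hat y^m$ therefore satisfy $\sum_{j>\ell}\sigma_{k,j}^2\le\norm{\hat y^m-w}^2$ for each $k$. Summing over $k$ gives $D_{(\ell,\dots,\ell)}(\hat y^m)\le\varepsilon_m^2$. By the definition of $\trunc_{\varepsilon_m}$, we conclude that $\norm{\ranks(y^{m+1})}_\infty\le\ell$. This is the asserted bound, since $\alpha\tau_m=c_1\eta_{m+1}/(1+c_2\sqrt{K-1})$.

Finally, the step count is at most $C\log K$ because $1+(1+\alpha)\kappa\le(1+c_2)\sqrt K$ and $K\ge2$.
\end{proof}

\begin{remark}\label{rem:start}
There are two ways to replace \eqref{eq:start} by a condition on $y^0$ alone. Let $\norm{y^0}_A=1$, so that $\norm{u-y^0}_A^2\le2\delta e(y^0)$ by \eqref{eq:angle} and Lemma \ref{lem:temple}.
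\begin{enumerate}
\item[(i)] If $e(y^0)\le1/(2\delta^2)$, as in \cite[Theorem 5.10]{BKP}, one can take $\eta_0=\delta^{-1/2}$. Then \eqref{eq:start} concerns only $m=0$, where it holds.
\item[(ii)] If $y^0\in\cU$, then every $\eta_0\in[1,2]$ is a valid error bound. This includes the value $1+((1+\alpha)\kappa)^{-1}$ of \cite[Algorithm 3]{BKP}. All $y^m$ are nonzero, because (I2) changes a unit vector by less than $\eta_1\le1$. Now add a safeguard: start (I1) from $y^0$ whenever $\lambda(y^m)>\lambda(y^0)$. The starting vector then always lies in $\cU$ and satisfies $e\le\eta_m^2$, which is all that the proof uses. The theorem thus holds for the safeguarded method without \eqref{eq:start}.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:variants}
If $\theta\eta_m$ is taken as a Euclidean tolerance, then $\varepsilon_m$ grows by the factor $\sqrt{1+c}$. The same proof gives the error bound $\sqrt2\,\eta_m$ and the same rank bound, provided that \eqref{eq:start} holds with $\sqrt2\,\eta_m$ in place of $\eta_m$; the number $R$ grows by $\sqrt2$. Normalizing $y^m$, as in \cite[Section 3.2]{BKP}, affects neither the ranks nor the later iterates. By \eqref{eq:angle}, it costs at most another factor $\sqrt2$ in the error. In each of these readings, the theorem therefore holds with $\eta_m$ renamed to $2\eta_m$, with $c_1=\alpha/2$ and with a different constant under the logarithm.
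\end{remark}

\section{Conclusions}

We have derived the error, iteration and rank bounds of \cite{BKP} from the two inequalities in \eqref{eq:key} and the usual recompression argument, under hypotheses that the original proof also uses. The analysis of the inner iteration makes no use of the tensor format. It applies to any approximate residual that satisfies (P1) and to any compression that satisfies \eqref{eq:keep}. The price of the shorter proof is a large absolute constant in the iteration count. We have not addressed the ranks of the inner iterates or the subspace iteration proposed in \cite[Section 6]{BKP}.

\end{document}
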